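# A NOTE ON MINIMUM DISTANCE ESTIMATION IN REGRESSION WITH UNCORRELATED ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what becomes of the $L^1$ oracle inequality for minimum distance regression when the errors are only uncorrelated. For linear models of dimension $d$, a bounded leading constant inflates the remainder by a factor between $e^{c\sqrt d}$ and $e^{C\sqrt d\log d}$ in the worst case. The lower bound applies to every estimate, even when the errors are normal and three-wise independent. We find the whole trade-off between the two constants, up to logarithms, and give a penalized estimate for nested models.

## 1. INTRODUCTION

Hengartner and Wegkamp (2001) carried the minimum distance method of Yatracos (1985) over to regression, and Bunea and Wegkamp (2003) added a penalized selection step. Let $\|\cdot\|_n$ be the empirical $L^1$ norm. For a linear model $\mathcal G$ of dimension $d$ and independent $N(0,\sigma^2)$ errors, the minimum distance estimate satisfies

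$$\mathbb E\|\hat g-g_0\|_n\le C_1\inf_{g\in\mathcal G}\|g-g_0\|_n+C_2\,\sigma\sqrt{d/n}\quad\text{for every regression function }g_0,\tag{1.1}$$

with $C_1=3$ and a universal $C_2$. Later work treats heavy-tailed errors (Baraud and Maillard 2025) and the optimality of the factor 3 (Bousquet, Kane and Moran 2019; Li, Han and Jun 2026), for independent observations. Roussas and Yatracos (1996) obtain rates of convergence under mixing.

In the $L^2$ norm, least squares satisfies (1.1) with $C_1=C_2=1$ as soon as the errors are uncorrelated. We ask which pairs $(C_1,C_2)$ are possible in $L^1$ under the same assumption. The answer is that the boundary of the attainable region is

$$C_1\log C_2\asymp\sqrt d .$$

This holds up to universal constants for the main-effects model of a factorial experiment, and up to logarithms no linear model is worse. In particular, for fixed $C_2$, weighted least squares has the best worst-case order of $C_1$. If linear forms in the errors have $q$ moments of Gaussian size, then $\sqrt d$ becomes $\sqrt{d/q}$.

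The closest earlier result that we know is due to Malykhin (2022). Building on Alman and Williams (2017), he approximates $n$ Walsh functions in $L^1$, with error $n^{-c}$, by a space of dimension $n^{1-c}$. Read statistically, this excludes universal constants in (1.1), by a small power of $d$. Exponential costs resembling ours are known for kernel methods in classification (Shalev-Shwartz, Shamir and Sridharan 2011; Daniely, Linial and Shalev-Shwartz 2014). Those results concern a class of algorithms, whereas our lower bounds cover all estimates.

Section 2 describes the estimates and states the results. Section 3 contains the proofs.

## 2. MINIMUM DISTANCE ESTIMATION WITHOUT INDEPENDENCE

**Preliminaries.** We observe $Y_i=g_0(x_i)+\varepsilon_i$, $i\le n$, at fixed design points, and identify functions with vectors in $\mathbb R^n$. Write

$$\langle y,z\rangle=\frac1n\sum_i y_iz_i,\qquad \|y\|_n=\frac1n\sum_i|y_i|,\qquad \kappa=\sup_{f\in\mathcal G\setminus\{0\}}\frac{\langle f,f\rangle^{1/2}}{\|f\|_n}.$$

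The letters $c,C$ denote positive universal constants. The errors are centered and, for some $q\ge2$, satisfy

$$\Big\|\sum_i a_i\varepsilon_i\Big\|_{L^q}\le\sigma\sqrt{q-1}\,\Big(\sum_ia_i^2\Big)^{1/2}\quad\text{for all }a\in\mathbb R^n.\tag{$M_q$}$$

Uncorrelated errors with variances at most $\sigma^2$ satisfy $(M_2)$. For even $q$, any $q$-wise independent $N(0,\sigma^2)$ errors satisfy $(M_q)$.

Given a class of tests $\mathcal T\subset[-1,1]^n$, let

$$N(y)=\sup_{t\in\mathcal T}|\langle y,t\rangle|,\qquad \hat g\in\arg\min_{g\in\mathcal G}N(Y-g).\tag{2.1}$$

The estimate of Hengartner and Wegkamp corresponds to $\mathcal T=\{\operatorname{sgn}f:f\in\mathcal G\}$. Our tests are built from the smooth sign

$$\phi(s)=\frac2\pi\int_0^s\frac{1-\cos v}{v^2}\,dv=\frac2\pi\int_0^1(1-\omega)\frac{\sin\omega s}{\omega}\,d\omega.\tag{2.2}$$

**Theorem 2.1.** *Let $\mathcal G$ be any linear model of dimension $d$. Let $2\le q\le d+1$, $R=\sqrt{d/(q-1)}$ and $1\le\lambda\le R$. For each of the following pairs there is a class $\mathcal T$, depending only on $(\mathcal G,q,\lambda)$, such that the estimate (2.1) satisfies (1.1) under $(M_q)$:*

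*(a) $C_1=13R/\lambda$ and $C_2=12e^{3\kappa\lambda/2}$;*

*(b) $C_1=CR/\lambda$ and $\log C_2=C\lambda\log(2d)+C\log^3(2d)$.*

**Lower bounds.** In the *factorial model*, all points of $\{-1,1\}^d$ occur equally often and $\mathcal G$ is spanned by the $d$ coordinates. It has $\kappa\le e$, by (3.6) below. The next theorem therefore shows that part (a) is sharp.

**Theorem 2.2.** *Consider the factorial model with $n\ge2^{10d+40}$, and let $C_1\ge1$, $C_2\ge2$. Let $\hat g$ be any estimate, possibly randomized, dependent on $\sigma$, and with values outside $\mathcal G$.*

*(a) If (1.1) holds for all errors satisfying $(M_q)$, then $C_1\log C_2\ge c\sqrt{d/(q-1)}$.*

*(b) If (1.1) holds for all three-wise independent $N(0,\sigma^2)$ errors, then $C_1\log C_2\ge c\sqrt d$.*

*(c) If (1.1) holds for all $k$-wise independent $N(0,\sigma^2)$ errors, where $2\le k\le d$, then $C_1\log^{3/4}(dC_2)\ge c(d/k)^{1/4}$.*

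The obstruction is already present at polynomial sample sizes.

**Theorem 2.3.** *Let $0<\eta<1/2$ and $b>0$. There are $b'$ and linear models of arbitrarily large dimension $d$, with $n\le d^{b'}$, in which no estimate satisfies (1.1) with $C_1=d^{1/2-\eta}$ and $C_2=d^b$ for all three-wise independent $N(0,\sigma^2)$ errors.*

**Model selection.** Let $\mathcal G_1\subset\mathcal G_2\subset\cdots\subset\mathbb R^n$ be linear models of dimensions $1\le d_1<d_2<\cdots$. Let $N_k$ be the seminorm that Theorem 2.1(b) provides for $\mathcal G_k$ with $q=2$ and $\lambda=\sqrt{d_k}$. For a large universal $C_0$, put

$$\operatorname{pen}(k)=\frac{\sigma}{\sqrt n}\exp\big\{C_0\sqrt{d_k}\log(2d_k)\big\}.$$

Following Bunea and Wegkamp (2003), we use the penalty with both signs. Let $(\hat m,\hat g)$ minimize

$$\operatorname{crit}(m,g)=\max_k\{N_k(Y-g)-\operatorname{pen}(k)\}+2\operatorname{pen}(m)$$

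over $m$ and $g\in\mathcal G_m$.

**Theorem 2.4.** *Under $(M_2)$,*

$$\mathbb E\|\hat g-g_0\|_n\le C\min_m\Big\{\inf_{g\in\mathcal G_m}\|g-g_0\|_n+\operatorname{pen}(m)\Big\}.$$

By Theorem 2.2(b), no procedure can replace the exponent in this bound by $o(\sqrt{d_m})$.

**Remark.** Least squares with the weights $1/w_i$ of Lemma 3.1 has $C_1=1+\sqrt{2d}$ and $C_2=\sqrt2$ under $(M_2)$. Theorem 2.2(b) is thus an $L^1$ counterpart of the Gauss–Markov theorem: at the usual remainder, nonlinear estimates gain at most a constant factor in the worst case.

**Remark.** In the factorial model with normal errors, bounded $C_1$ and polynomial $C_2$ require $k$-wise independence with $k\gtrsim d/\log^3d$, by Theorem 2.2(c). By Theorem 2.1(a), $k=d+1$ suffices.

**Remark.** We do not know whether the logarithms in Theorem 2.1(b) are needed. For $k$-wise independent errors with fixed $k\ge4$, our upper and lower exponents do not match. We make no claim about computing time.

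## 3. PROOFS

Put $\delta=\lambda/R$, so that $d^{-1/2}\le\delta\le1$. From (2.2), $\phi$ is odd and nondecreasing, and for $s>0$,

$$\tfrac14\min(s,1)\le\phi(s)\le\min(s,1),\qquad 1-\phi(s)\le\frac4{\pi s}.$$

The functions $s\phi'(s)$ and $s^2\phi''(s)$ are bounded. We begin with a variant of the change of density of Lewis (1978).

**Lemma 3.1.** *There are $w_i\ge1$ with $n^{-1}\sum w_i\le2$ such that the norm $\|y\|_w=\langle y,y/w\rangle^{1/2}$ satisfies*

$$|f_i|\le\sqrt d\,w_i\|f\|_w\quad\text{for all }f\in\mathcal G,\ i\le n.$$

*Proof.* Write $f_i=z_i^{T}\beta$, where the $z_i$ span $\mathbb R^d$. Let $\psi(t)=t$ for $t\le1$ and $\psi(t)=2\sqrt t-1$ for $t\ge1$. Minimize

$$n^{-1}\sum_i\psi(z_i^TMz_i)-d^{-1}\log\det M$$

over positive definite $M$. The objective tends to infinity at singular matrices and as $\|M\|\to\infty$, so the minimum is attained. At a minimizer, with $w_i=\max\{1,(z_i^TMz_i)^{1/2}\}$,

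$$n^{-1}\sum_i z_iz_i^T/w_i=M^{-1}/d .$$

Hence $\|f\|_w^2=\beta^TM^{-1}\beta/d$, and Cauchy–Schwarz gives the bound on $|f_i|$. Also $n^{-1}\sum z_i^TMz_i/w_i=1$ and $w_i\le1+z_i^TMz_i/w_i$. ∎

Let $\Pi$ be the $\|\cdot\|_w$-orthogonal projection onto $\mathcal G$. The lemma gives $\|y\|_n\le\sqrt2\|y\|_w$ and $\|\Pi y\|_w\le\sqrt d\|y\|_n$. Under $(M_2)$ we have $\mathbb E\|\Pi\varepsilon\|_w^2\le\sigma^2d/n$, because $w_i\ge1$. This proves the first remark of Section 2.

Our tests are indexed by

$$\mathcal H=\Big\{h\in\mathcal G:\ n^{-1}\sum_i\min(h_i^2/w_i,|h_i|)=\delta^2\Big\}.$$

Every nonzero $f\in\mathcal G$ is a multiple of an element of $\mathcal H$. For $h\in\mathcal H$, let $h''_i=h_i1\{|h_i|>w_i\}$ and $h'=h-h''$. Then

$$\|h'\|_w^2+\|h''\|_n=\delta^2,\qquad\|h\|_n\le\tfrac32\delta,\qquad|h_i|\le2d\delta^2w_i.\tag{3.1}$$

For the second claim, write $\|h'\|_w=\delta y$ and note that $\|h\|_n\le\delta(\sqrt2y+1-y^2)$. For the third, Lemma 3.1 gives $\|h\|_w^2\le\delta^2+\delta^2\sqrt d\|h\|_w$, so $\|h\|_w\le\delta+\delta^2\sqrt d\le2\delta^2\sqrt d$.

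For an array $t=(t_h(i))_{h\in\mathcal H,\,i\le n}$, let $\gamma(t)$ be the infimum of

$$\sup_h\|\Lambda_h\|_{L^{q/(q-1)}}\cdot\max_i\|\Psi_i\|_{L^\infty}$$

over all representations $t_h(i)=\mathbb E\Lambda_h\Psi_i$ by complex random variables on an auxiliary probability space. Mixing probability spaces shows that $\gamma$ obeys the triangle inequality, including for integrals of the explicit families used below. Taking product spaces gives $\gamma(tt')\le\gamma(t)\gamma(t')$ for entrywise products. Complex conjugation preserves $\gamma$.

**Lemma 3.2.** *Suppose that $t_h\in[-1,1]^n$ and $\langle h,t_h\rangle\ge c_0\delta^2$ for all $h\in\mathcal H$. Let $\mathcal T=\{t_h\}$ and $\alpha=3/(2c_0\delta)$. Then*

$$\|f\|_n\le\alpha N(f)\ \text{ on }\mathcal G,\qquad\|N(\varepsilon)\|_{L^q}\le\gamma(t)\,\sigma\sqrt{(q-1)/n}.\tag{3.2}$$

*Moreover, (1.1) holds with $C_1=1+3R/(c_0\lambda)$ and $C_2=3\gamma(t)/c_0$.*

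*Proof.* The first inequality follows from (3.1) and homogeneity. For the second, take a representation independent of $\varepsilon$. By Hölder's inequality,

$$N(\varepsilon)^q\le\sup_h\|\Lambda_h\|_{L^{q/(q-1)}}^q\ \mathbb E_\Psi|\langle\varepsilon,\Psi\rangle|^q.$$

Now apply Fubini's theorem and $(M_q)$, which extends to complex coefficients by the triangle inequality in $L^{q/2}$. Finally, for any $g\in\mathcal G$,

$$\|\hat g-g\|_n\le\alpha N(\hat g-g)\le2\alpha N(Y-g)\le2\alpha\{\|g_0-g\|_n+N(\varepsilon)\}.$$

Add $\|g-g_0\|_n$ and use $\sqrt{q-1}/\delta=\sqrt d/\lambda\le\sqrt d$. ∎

The next lemma combines deconvolution with a Hölder change of measure, as used for dependent data by Alquier and Guedj (2018).

**Lemma 3.3.** *Let $g_h\in\mathcal G$ satisfy $\|g_h\|_w\le s$ for all $h$. Then the arrays $\exp(\mathrm ig_h/w)$ and $\phi(g_h/w)$ have $\gamma\le e^{sR}$.*

*Proof.* Let $Z$ be standard Gaussian in $(\mathcal G,\|\cdot\|_w)$. By Lemma 3.1, $v_i=\operatorname{Var}(Z_i/w_i)\le d$. For $\tau>0$, let $\Lambda_h$ be the likelihood ratio of $Z+g_h/\tau$ with respect to $Z$, evaluated at $Z$. Its $L^{q/(q-1)}$ norm is at most $\exp\{s^2/(2\tau^2(q-1))\}$, and

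$$\mathbb E\,\Lambda_h\exp\{\mathrm i\omega\tau Z_i/w_i+\omega^2\tau^2v_i/2\}=\exp\{\mathrm i\omega g_h(i)/w_i\}.$$

Taking $\omega=1$ represents the first array with $|\Psi_i|\le e^{\tau^2d/2}$. For the second, take

$$\Psi_i=\frac2\pi\int_0^1(1-\omega)e^{\omega^2\tau^2v_i/2}\,\frac{\sin(\omega\tau Z_i/w_i)}{\omega}\,d\omega .$$

Since $e^{\omega^2x}-1\le\omega^2(e^x-1)$, this differs from $\phi(\tau Z_i/w_i)$ by at most $e^{\tau^2d/2}-1$. Hence again $|\Psi_i|\le e^{\tau^2d/2}$. Choose $\tau^2=s/\sqrt{d(q-1)}$. ∎

When $\kappa$ is large, $\|\Pi h''\|_w$ can be far larger than $\delta$, and Lemma 3.3 is too costly. We then write $\Pi h''$ as an expectation and use the following device. It is a Hermitian version of the spectral identity in the quantum mean estimator of Kothari and O'Donnell (2023). The idea of bounding factorization norms through quantum protocols comes from Linial and Shraibman (2009).

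**Lemma 3.4.** *Let $a\in\mathbb R$, $M>0$, and let $X$ take finitely many values. Put $\chi(s)=\mathbb E[e^{-\mathrm isM^2/X};X\ne0]$. There is a number $T\in[-1,1]$ such that*

$$|T-\phi(a+\mathbb EX)|\le C\,\mathbb EX^2/M^2 .$$

*It is given by $T=\phi(a)+\sum_{p\ge1}T_p$, where*

$$T_p=\frac2\pi(-M^2)^p\int_0^1\frac{1-\omega}{\omega}\int_{\Delta_p(\omega)}\operatorname{Im}\Big[e^{\mathrm i(s_0+s_2+\dots+s_{2p})a}\prod_{l=1}^p\chi(s_{2l-1})\Big]ds\,d\omega$$

*and $\Delta_p(\omega)=\{s\ge0:s_0+s_1+\dots+s_{2p}=\omega\}$ has volume $\omega^{2p}/(2p)!$.*

*Proof.* Let $X$ take its nonzero values $k_1,k_2,\dots$ with probabilities $\pi_1,\pi_2,\dots$. Define a symmetric matrix by

$$\mathbf A_{00}=a,\qquad\mathbf A_{0l}=\mathbf A_{l0}=M\sqrt{\pi_l},\qquad\mathbf A_{ll}=-M^2/k_l,$$

with all other entries zero. Set $T=\phi(\mathbf A)_{00}\in[-1,1]$. If $\mathbf D$ and $\mathbf B$ are the diagonal and off-diagonal parts of $\mathbf A$, iterating Duhamel's formula gives

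$$e^{\mathrm i\omega\mathbf A}=\sum_{m\ge0}\mathrm i^m\int_{s\ge0,\ s_0+\dots+s_m=\omega}e^{\mathrm is_0\mathbf D}\mathbf B\,e^{\mathrm is_1\mathbf D}\cdots\mathbf B\,e^{\mathrm is_m\mathbf D}\,ds.$$

Only even $m$ contribute to the $(0,0)$ entry. Substitution in (2.2) gives the stated series.

Let $\mu=a+\mathbb EX$. By continuity in $a$ we may assume $\mu\neq0$. The Schur complement of the lower diagonal block of $\mathbf A$ is $\mu$, so $\mathbf A$ is invertible. Direct multiplication shows that

$$\mu\mathbf A^{-1}e_0=(1,\sqrt{\pi_1}k_1/M,\sqrt{\pi_2}k_2/M,\dots).$$

Let $\Theta$ have the spectral distribution of $\mathbf A$ at $e_0$. Then $W=\mu/\Theta$ has mean 1 and variance $\mathbb EX^2/M^2$, and $T=\mathbb E\phi(\mu/W)$. Uniformly in $\mu$ and $x\ne0$,

$$|\phi(\mu/x)-\phi(\mu)+\mu\phi'(\mu)(x-1)|\le C(x-1)^2.$$

For $|x-1|\le1/2$ this is Taylor's formula, as $s\phi'$ and $s^2\phi''$ are bounded. For other $x$ it follows from the boundedness of $\phi$ and $s\phi'$. Put $x=W$ and take expectations. ∎

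*Proof of Theorem 2.1.* (a) Take $t_h=\phi(h/w)$. Then $\langle h,t_h\rangle\ge\delta^2/4$ and $\|h\|_w\le\kappa\|h\|_n\le3\kappa\delta/2$. Apply Lemmas 3.2 and 3.3.

(b) *Sampling.* We use Maurey's empirical method. Let $f^l\in\mathcal G$ represent the functional $f\mapsto f_l/w_l$ in $(\mathcal G,\|\cdot\|_w)$. Then $\|f^l\|_w\le\sqrt d$ and $\Pi h''=n^{-1}\sum_lh''_lf^l$. Let $\xi$ equal $\delta^2\operatorname{sgn}(h_l)f^l$ with probability $|h_l''|/(n\delta^2)$, and zero with the remaining probability. Let $\bar\xi$ be the average of $\lceil q\rceil$ independent copies. Then

$$\mathbb E\bar\xi=\Pi h'',\qquad\mathbb E\|\bar\xi-\Pi h''\|_w^2\le\delta^4d/q\le\delta^2\lambda^2 .$$

As a reference law, take that of $\delta^2sf^l$, where $s$ is uniform on $\{-1,0,1\}$ and $l$ is drawn independently with probability proportional to $w_l$. This law does not depend on $h$. By (3.1), $\xi$ has density at most $12d$ with respect to it. A density bounded by $L$ has $L^{q/(q-1)}$ norm at most $L^{1/q}$. Hence, for functions $|\Psi_i|\le1$ that do not depend on $h$,

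$$\gamma\big(\mathbb E\Psi_i(\bar\xi)\big)\le(12d)^{\lceil q\rceil/q}\le(12d)^2.\tag{3.3}$$

For given $h$ and $i$, suppressed in the notation, put

$$\mu=\frac{h_i}{w_i},\qquad a=\frac{(\Pi h')_i}{w_i},\qquad X=\frac{\bar\xi_i}{w_i},\qquad V=\frac{\operatorname{Var}X+2a^2}{\lambda^2}.$$

Then $a+\mathbb EX=\mu$ and $\mathbb EX^2\le\lambda^2V+2\mu^2$, while $n^{-1}\sum_iw_iV\le3\delta^2$.

*One test for each scale.* Let $A\ge1$ be a universal constant chosen below, and let $J=\lceil\log_2(2d)\rceil$, so that $|\mu|\le2^J$. For $0\le j\le J$, put

$$\mu_j=2^{-j}\mu,\qquad M_j=A(1+2^{-j/2}\lambda),\qquad P_j=\lceil3M_j+j+\log_2(1/\delta)\rceil .$$

Apply Lemma 3.4 to $(2^{-j}a,M_j,2^{-j}X)$ and keep the terms with $p\le P_j$. Since $|T_p|\le M_j^{2p}/(2p)!$, the omitted terms total at most $4^{-P_j}\le2^{-j}\delta/A^2$. Divide the truncated sum by $1+4^{-P_j}$ and call the result $\tau_j$. Then $|\tau_j|\le1$ and

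$$|\tau_j-\phi(\mu_j)|\le CA^{-2}\big(2^{-j}V+\mu_j^2+2^{-j}\delta\big).\tag{3.4}$$

Apply Lemma 3.3 to the factors that involve $a$, using $\|\Pi h'\|_w\le\delta$, and apply (3.3) to the factors $\chi$. This gives

$$\gamma(\tau_j)\le e^{2^{-j}\lambda}\sum_{p=0}^{P_j}\frac{(12dM_j)^{2p}}{(2p)!}\le(12d)^{3P_j}.$$

*Combining the scales.* Define

$$S_0=\tau_0,\qquad S_j=\tau_j^3+(1-\tau_j^2)S_{j-1},\qquad t_h(i)=S_J.$$

By induction, $|S_j|\le1$ and $\gamma(t)\le\prod_j3(12d)^{9P_j}$. Since $\sum_jP_j\le CA(\lambda+\log^2(2d))$, this is the required bound on $\gamma(t)$.

It remains to bound $\langle h,t_h\rangle$ from below. Let $\bar S_j$ follow the same recursion with $\phi(\mu_j)$ in place of $\tau_j$. All its terms have the sign of $\mu$. Let $j_*$ be the least $j$ with $|\mu_j|\le1$. Then $|\bar S_{j_*}|\ge8^{-3}\min(|\mu|,1)$ and $\prod_{l>j_*}(1-\phi(\mu_l)^2)\ge1/2$. Therefore

$$\mu\bar S_J\ge c\min(\mu^2,|\mu|).$$

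Subtracting the two recursions yields

$$|S_J-\bar S_J|\le5\sum_{j=0}^J|\tau_j-\phi(\mu_j)|\prod_{l=j+1}^J(1-\phi(\mu_l)^2).$$

The product is at most $C\min(1,|\mu_j|^{-3})$. If $j\le J-3$, this follows from its first three factors; otherwise $|\mu_j|\le4$. Inserting (3.4) and summing geometric series, we get

$$|\mu|\,|S_J-\bar S_J|\le CA^{-2}\{V+\min(\mu^2,|\mu|)+\delta|\mu|\}.$$

Multiply by $w_i/n$ and sum over $i$. By (3.1), $\langle h,t_h\rangle\ge(c-CA^{-2})\delta^2$, where $c$ and $C$ do not depend on $A$. Fix $A$ large and apply Lemma 3.2. ∎

We turn to the lower bounds, which use three classical facts. Write $f=\sum_T\hat f(T)x_T$ for a function on the uniform cube, where $x_T=\prod_{j\in T}x_j$. Then

$$\|f\|_{L^s}^2\le\sum_T(s-1)^{|T|}\hat f(T)^2\ \text{ for }s\ge2,\quad\text{and the reverse holds for }1<s\le2;\tag{3.5}$$

$$\|f\|_{L^2}\le e^k\|f\|_{L^1}\quad\text{if }f\text{ has degree at most }k.\tag{3.6}$$

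See O'Donnell (2014, Chapters 9 and 10). The third fact is V. A. Markov's inequality: a polynomial $p$ of degree at most $K$, bounded by 1 on $[-1,1]$, has $|p^{(l)}(0)|\le K^l$.

Let the design replicate $\{-1,1\}^r$ equally, with $n\ge2^{10r+40}$. Let $\mathcal G=\operatorname{span}\{x_T:|T|=l\}$, so that $d=\binom rl$. The factorial model is the case $l=1$.

Fix an integer $K\ge l$ and $0<\rho\le1$, and put $B=K^l/(l!\rho^l)$. By Markov's inequality and the Hahn–Banach theorem, there is a signed measure $\nu$ on $[-1,1]$, of total variation at most $K^l/l!$, with $\int t^j\,d\nu=1\{j=l\}$ for $0\le j\le K$. Define

$$F(x)=\sum_{|T|=l}x_T-\rho^{-l}\int\prod_{j=1}^r(1+\rho tx_j)\,d\nu(t).$$

For $l=1$ this is the decomposition behind Pisier's bound on the Rademacher projection; see Bourgain and Milman (1987). Each product is a probability density on the cube. Consequently

$$\Big\|F-\sum_{|T|=l}x_T\Big\|_{L^1}\le B,\qquad|\hat F(T)|\le B\rho^{|T|}1\{|T|>K\}.\tag{3.7}$$

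For $\theta>0$ and $u\in\{-1,1\}^{r+1}$, let

$$\zeta_u(x)=\theta n^{-1/2}u_0F(u_1x_1,\dots,u_rx_r).$$

Let $U,U'$ be independent uniform choices of $u$, and let $P$ be the mixture of the laws $N(\zeta_U,I_n)$.

**Lemma 3.5.** *Let $Q$ be a law on $\mathbb R^n$ such that*

$$Q(E)\ge\tfrac12P(E)-\tfrac1{16}\quad\text{for every Borel set }E.\tag{3.8}$$

*Suppose that (1.1) holds both for independent $N(0,1)$ errors and for errors with law $Q$. Then*

$$(C_1+1)B>e^{-l}\sqrt d/16\qquad\text{or}\qquad C_2\sigma\ge\theta e^{-l}/9 .$$

*Proof.* Assume that the first inequality fails. Put $\ell=\theta e^{-l}\sqrt{d/n}$ and $y=C_2\sigma e^l/\theta$. By (3.6) and (3.7), $\|\zeta_u\|_n\ge15\ell/16$ and $C_1\inf_{g\in\mathcal G}\|g-\zeta_u\|_n\le\ell/16$. Let $E=\{\|\hat g\|_n>7\ell/16\}$.

Applying (1.1) to $g_0=\zeta_u$ with independent errors gives $P(E^c)\le1/8+2y$. Applying it to $g_0=0$ with error law $Q$ gives $Q(E)\le16y/7$. Inequality (3.8), which extends to randomized tests, now yields $16y/7\ge3/8-y$. Thus $y\ge1/9$. ∎

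Define the Gram matrix

$$\Gamma(u,u')=\sum_i\zeta_u(x_i)\zeta_{u'}(x_i)=\theta^2u_0u_0'\sum_T\hat F(T)^2u_Tu'_T.$$

Part (i) of the next lemma uses Krivine's sine rounding. Part (ii) adapts the duality argument of O'Donnell and Zhao (2018).

**Lemma 3.6.** *(i) If $\theta\max_T|\hat F(T)|\le1/4$, then some law of three-wise independent $N(0,1)$ variables satisfies (3.8).*

*(ii) If $2\le k\le r$ and $\|\Gamma(U,U')\|_{L^k}\le1/(100k)$, then some law of $k$-wise independent $N(0,1)$ variables satisfies (3.8).*

*Proof.* In both cases $\theta|\hat F(T)|\le1$ for all $T$, so $|\zeta_u|\le2^r/\sqrt n$.

If $Y\sim N(z,1)$, the sign of $Y$ given $|Y|$ has mean $\tanh(z|Y|)$. The $\chi^2$ divergence of the law of $|Y|$ from the half-normal law is $\cosh(z^2)-1$. Hence $P$ is within total variation $0.01$ of the law of $(S_iA_i)_{i\le n}$, defined as follows. The $A_i$ are independent half-normal variables, independent of $U$. Given $(A,U)$, the signs $S_i$ are independent with means

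$$v_U(i)=\tanh(\zeta_U(x_i)A_i).$$

Since $|\tanh x-x|\le|x|^3/3$ and $\operatorname{Var}A_i^2=2$,

$$\mathbb E|v_u\cdot v_{u'}-\Gamma(u,u')|\le\sqrt2\,4^r/\sqrt n+2\cdot16^r/n .$$

Call $A$ *good* if all $4^{r+1}$ of these differences are at most $1/(1000r)$. By the union bound, $A$ is good with probability at least $0.99$.

For good $A$, let $\pi$ be the law of $S$ given $A$. We construct a law $\pi'$ such that $(\pi+\pi')/2$ is three-wise uniform in case (i) and $k$-wise uniform in case (ii). We then draw the signs from this mixture if $A$ is good, and uniformly otherwise. The resulting law $Q$ of $(S_iA_i)$ has the stated properties.

(i) Let $\Sigma=\mathbb E_Uv_Uv_U^T$. Its nonzero eigenvalues are those of $2^{-r-1}(v_u\cdot v_{u'})_{u,u'}$. The nonzero eigenvalues of $2^{-r-1}\Gamma$ are among the numbers $\theta^2\hat F(T)^2\le1/16$. Hence $\|\Sigma\|\le1/8$.

The operator norm is submultiplicative for entrywise products, so the matrix $(\sin(\pi\Sigma_{ij}/2))$ has norm at most $\sinh(\pi/16)<1$. There is therefore a centered Gaussian vector $W$ with unit variances and correlations $-\sin(\pi\Sigma_{ij}/2)$. Let $\pi'$ be the law of its signs. These have correlations $-\Sigma_{ij}$, which cancel those of $S$. Both laws are symmetric under $S\mapsto-S$, so odd moments vanish too.

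(ii) For $1\le j\le k$,

$$\sum_{|I|=j}(\mathbb E_\pi S_I)^2\le\mathbb E_{U,U'}(v_U\cdot v_{U'})^j\le(81k)^{-j}.$$

Let $\mathbb E_0$ denote uniform expectation on $\{-1,1\}^n$. Let $p\ge0$ have degree at most $k$ and $\mathbb E_0p=1$. By (3.6) and Hölder's inequality, $\|p\|_{L^{1+1/k}}\le e^2$. Thus (3.5) gives $\sum_Ik^{-|I|}\hat p(I)^2\le e^4$. By Cauchy–Schwarz,

$$|\mathbb E_\pi p-1|\le e^2/\sqrt{80}<1 .$$

So the functional $2\mathbb E_0-\mathbb E_\pi$ is nonnegative on nonnegative polynomials of degree at most $k$, and it maps 1 to 1. By the separation theorem, it agrees with some $\mathbb E_{\pi'}$ on all polynomials of degree at most $k$. Taking the probability vector $\pi'$ of least Euclidean norm makes the choice measurable in $A$. ∎

*Proof of Theorem 2.2.* Take $l=1$, $r=d$ and $\theta=2^K$, so that $B=K/\rho$. By scaling we may fix $\sigma$ as convenient.

(a) Let $\rho=1/(8\sqrt{q-1})$ and $K=\lceil\log_2(32C_2)\rceil$. For a unit vector $a\in\mathbb R^n$,

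$$\sum_ia_i\zeta_U(x_i)=\theta U_0\sum_T\hat F(T)\tilde a_TU_T,$$

where $\sum_T\tilde a_T^2\le1$ by Bessel's inequality. By (3.5) and (3.7), the $L^q$ norm of this variable is at most $K4^{-K}\sqrt{q-1}\le\sqrt{q-1}/4$. Hence $Q=P$ is centered and satisfies $(M_q)$ with $\sigma=5/4$. Our choice of $K$ excludes the second alternative of Lemma 3.5. The first gives

$$(C_1+1)K>\frac1{128e}\sqrt{\frac d{q-1}} .$$

(b) Use the same parameters with $q=2$, and $\sigma=1$. Then $\theta\max_T|\hat F(T)|\le1/4$, and Lemma 3.6(i) supplies $Q$.

(c) Let $\sigma=1$ and $K=\lceil\log_2(128dC_2)\rceil$. If $K>d$, the claim is trivial. Otherwise put $\rho=\frac18(K/(edk))^{1/4}$. By (3.5), (3.7) and $\binom dj\le(ed/j)^j$,

$$\|\Gamma(U,U')\|_{L^k}\le\theta^2B^2\Big(\sum_{j>K}\binom djk^j\rho^{4j}\Big)^{1/2}\le\rho^{-2}4^{-K}\le\frac1{100k}.$$

Lemmas 3.6(ii) and 3.5 give $(C_1+1)K/\rho>\sqrt d/(16e)$, which is the claim. ∎

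*Proof of Theorem 2.3.* Choose an integer $L\ge2$ so large that $D=\lceil L^{\eta/2}\rceil$ satisfies

$$8e^2DL^{-\eta}\le\frac1{32},\qquad\frac{8^{D-1}}{e^2D}>9(eL)^b.$$

For any $l\ge1$, take

$$r=Ll,\quad K=Dl,\quad\rho=\tfrac18,\quad\theta=\big(8^{D-1}/(eD)\big)^l,\quad n=2^{10r+40},\quad\sigma=1.$$

Then $L^l\le d\le(eL)^l$, $n\le d^{10L+40}$ and $B\le(8eD)^l$. By (3.7), $\theta\max_T|\hat F(T)|\le1/8$, so Lemma 3.6(i) applies. For $C_1=d^{1/2-\eta}$ and $C_2=d^b$, the two conditions on $L$ exclude the two alternatives of Lemma 3.5. ∎

*Proof of Theorem 2.4.* Here $\delta=1$ for every model. By (3.2), there are universal $\alpha$ and $C'$ such that $\|f\|_n\le\alpha N_k(f)$ on $\mathcal G_k$ and

$$\mathbb EN_k(\varepsilon)^2\le\sigma^2n^{-1}\exp\{C'\sqrt{d_k}\log(2d_k)\}.$$

Take $C_0=C'+2$ and let $\Delta=\max_k\{N_k(\varepsilon)-\operatorname{pen}(k)\}_+$. Since $(x-p)_+\le x^2/(4p)$, we have $\mathbb E\Delta\le\sigma/\sqrt n$.

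Let $g\in\mathcal G_m$ and $j=\max(m,\hat m)$. Then $\hat g-g\in\mathcal G_j$, so

$$\begin{aligned}\alpha^{-1}\|\hat g-g\|_n&\le N_j(Y-\hat g)+N_j(Y-g)\le\operatorname{crit}(\hat m,\hat g)+\operatorname{crit}(m,g)\\&\le2\operatorname{crit}(m,g)\le2\{\|g_0-g\|_n+\Delta+2\operatorname{pen}(m)\}.\end{aligned}$$

Take expectations and use the triangle inequality. ∎

## REFERENCES

1. J. Alman and R. Williams (2017). Probabilistic rank and matrix rigidity. *Proceedings of STOC*.
2. P. Alquier and B. Guedj (2018). Simpler PAC-Bayesian bounds for hostile data. *Machine Learning*, 107.
3. Y. Baraud and G. Maillard (2025). Estimating a regression function under possible heteroscedastic and heavy-tailed errors. *Preprint*.
4. J. Bourgain and V. Milman (1987). New volume ratio properties for convex symmetric bodies in $\mathbb R^n$. *Inventiones Mathematicae*, 88.
5. O. Bousquet, D. Kane and S. Moran (2019). The optimal approximation factor in density estimation. *Proceedings of COLT*.
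6. F. Bunea and M. Wegkamp (2003). A note on penalized minimum distance estimation in nonparametric regression. *Canadian Journal of Statistics*, 31.
7. A. Daniely, N. Linial and S. Shalev-Shwartz (2014). The complexity of learning halfspaces using generalized linear methods. *Proceedings of COLT*.
8. N. Hengartner and M. Wegkamp (2001). Estimation and selection procedures in regression: an $L_1$ approach. *Canadian Journal of Statistics*, 29.
9. R. Kothari and R. O'Donnell (2023). Mean estimation when you have the source code; or, quantum Monte Carlo methods. *Proceedings of SODA*.
10. D. R. Lewis (1978). Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63.
11. Y. Li, H. Han and K.-S. Jun (2026). Sign betting for misspecified regression: variance adaptivity and optimal approximation. arXiv:2610.20903.
12. N. Linial and A. Shraibman (2009). Lower bounds in communication complexity based on factorization norms. *Random Structures and Algorithms*, 34.
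13. Yu. Malykhin (2022). Matrix and tensor rigidity and $L_p$-approximation. *Journal of Complexity*, 72.
14. R. O'Donnell (2014). *Analysis of Boolean Functions*. Cambridge University Press.
15. R. O'Donnell and Y. Zhao (2018). On closeness to $k$-wise uniformity. *Proceedings of APPROX/RANDOM*.
16. G. G. Roussas and Y. G. Yatracos (1996). Minimum distance regression-type estimates with rates under weak dependence. *Annals of the Institute of Statistical Mathematics*, 48.
17. S. Shalev-Shwartz, O. Shamir and K. Sridharan (2011). Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing*, 40.
18. Y. G. Yatracos (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13.
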